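\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{\mathbf R}
\def\E{\mathbf E}
\def\Pr{\mathbf P}
\def\eps{\varepsilon}

\title{
A deterministic quasi-polynomial method for the normal probability content
of a polyhedron in well-conditioned general position
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We evaluate the standard normal probability of a polyhedron with $n$ facets
in $\R^d$, $d\leq n$, deterministically and to relative error $\eps$,
in time $\exp((\kappa\log(n/\eps))^{O(1)})$ times a polynomial in the input
length.
The parameter $\kappa$ measures general position.
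We assume that any $n/\kappa$ or fewer facets which nearly meet have a Gram
matrix with least eigenvalue at least $1/\kappa$, and that the polyhedron
contains a ball of radius $1/\kappa$ centered within $\sqrt{\kappa n}$ of the
origin.
The full Gram matrix may be singular and have large eigenvalues,
and the probability may be exponentially small.
For polylogarithmic $\kappa$ the time is quasi-polynomial, whereas the
holonomic gradient method needs one unknown function for every face.
The first assumption holds with high probability for any $O(d)$ normals after
a Gaussian perturbation of relative size $1/\mathrm{polylog}\,d$.

\noindent{\bf keyword\/:}
Multivariate Normal Probability,
General Position,
Derandomization,
Langevin Algorithm
\end{abstract}

\section{Introduction}
The probability content of a polyhedron under a multivariate normal
distribution includes orthant probabilities, solid angles and the coverage
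probabilities of multiple comparison procedures.
The holonomic gradient method (HGM) evaluates it deterministically by
integrating a Pfaffian system along a path of polyhedra.
Koyama constructed this system for polyhedra in general position in
\cite{koyama1}. In \cite{koyama2} he identified its unknowns with integrals
over the faces and obtained exact initial values for simplices and simplicial
cones.
The rank of the system is the number of faces, which is $2^{d+1}-1$ for a
$d$-dimensional simplex.
The decomposition into orthoschemes in \cite{mhk} also has at least
exponential size in general.

Randomized algorithms evaluate the same probability to relative error $\eps$
in polynomial time \cite{dfk,lv}.
Deterministic algorithms which only use a membership oracle need exponential
time for the volume of a convex body \cite{bf}, and Dadush \cite{dadush}
nearly matches this bound.
For explicit polytopes, the estimates in \cite{br,tandon} are fast, but their
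error factor is in general exponential.
Small relative error is obtained in \cite{gs,gn,barvinok} when each constraint
involves few coordinates and the interactions are weak.
Pseudorandom generators for polyhedra \cite{cds} give an additive error, which
says nothing about a probability of size $e^{-cd}$.

In this paper, we show that a quantitative form of general position makes the
problem solvable in deterministic quasi-polynomial time.
Let $\gamma$ be the standard normal distribution on $\R^d$, and consider
\[
P=\{x\in\R^d\mid f_j(x)\geq 0,\ 1\leq j\leq n\},\qquad
f_j(x)=a_j\cdot x+b_j,\qquad |a_j|\leq 1 .
\]
We suppose $d\leq n$; otherwise we restrict to the span of the $a_j$.
For $J\subset[n]$ we put $\alpha_J=(a_i\cdot a_j)_{i,j\in J}$.
In general position, $\alpha_J$ is regular whenever the facets in $J$ meet
\cite{koyama1}.
Our assumptions, for a number $\kappa\geq2$, are the following.
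\begin{itemize}
\item[(G1)] We have $\alpha_J\succeq\kappa^{-1}I$ whenever $|J|\leq n/\kappa$
and some $x\in P$ satisfies $f_j(x)<1/\kappa$ for all $j\in J$.
\item[(G2)] There is a point $x_0$ with $|x_0|^2\leq\kappa n$ and
$f_j(x_0)\geq1/\kappa$ for all $j$.
\end{itemize}
Under (G1) and (G2), Theorem \ref{main} computes $\log\gamma(P)$ to additive
error $\eps$ in time
\[
\exp\left((\kappa\log(n/\eps))^{C}\right)\times
(\text{a polynomial in the input length}),
\]
where $C$ is an absolute constant.
No sparsity and no weak dependence is required.
We know of no earlier deterministic quasi-polynomial algorithm for this class.
It contains simplices whose Gram matrix is well conditioned apart from a
spread-out kernel, and random polyhedral cones below their capacity.
It also contains, with high probability, any polyhedron with $O(d)$ facets and
a ball as in (G2) after its normals are slightly perturbed.
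For perturbations of size $1/\mathrm{polylog}\,d$, the smoothed complexity of
such polyhedra, in the sense of \cite{st}, is therefore quasi-polynomial.

We do not obtain such a bound for all polyhedra.
The Tukey--Kramer polytopes, for instance, have small dependent sets of facets
which meet, and they violate (G1).
The constant $C$ is large, and we make no claim of practical speed.

As in the HGM, we integrate along a path of dilates of $P$.
The derivative along the path is a second moment, which we evaluate by a
Langevin chain for a slightly smoothed measure.
At a typical point only a small fraction of the facets is near.
By (G1), we can give each near facet an independent noise of its own, and
integrating this noise turns the facets into smooth factors without any error.
We then prove that the chain cannot distinguish Gaussian noise from a sum of a
few vectors with Gaussian moments of low degree.

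The last construction, and its analysis by replacing one summand at a time in
the presence of a mollifier, are taken from Kane's work on polynomial threshold
functions \cite{kane}.
Splitting independent noise off a regular covariance matrix is a classical
device; see \cite{stern}.
Deterministic inputs for Langevin chains are studied in \cite{liu}, and
polynomial maps of a Gaussian vector are used for volume bounds in
\cite{tandon}.
Our task is to control a long nonlinear chain whose drift is itself a
polyhedral integral.

This paper is organized as follows.
In section \ref{sec:prev} we collect known results and fix the parameters.
In section \ref{sec:near} we bound the number of facets near a typical point.
In section \ref{sec:diff} we estimate the derivatives of Langevin iterates with
respect to the noise.
In section \ref{sec:local} we treat a set of facets with a well-conditioned
Gram matrix.
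In section \ref{sec:method} we describe the method and prove the main theorem.
In section \ref{sec:ex} we apply it to simplices, cones, rectangles and
perturbed polyhedra.

\section{Summary of Previous Work}\label{sec:prev}
We denote by $\Phi$ the standard normal distribution function and by
$\|\cdot\|_p$ the $L^p$ norm of a random variable.
We say that a probability measure $\mu$ on $\R^d$ has {\it width} $\delta$ if
its density is $e^{-W}$ with $W(x)-|x|^2/(2\delta^2)$ convex; the value
$+\infty$ is allowed.
We use the following facts.
\begin{itemize}
\item[(F1)] If $\mu$ has width $\delta$, then
$\mathrm{Var}\,F\leq\delta^2\E|\nabla F|^2$ \cite{bl}.
\item[(F2)] If $\mu$ has width $\delta$, then the $r$-neighborhood of a set of
measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+r/\delta)$, and
$\Pr(F-\E F\geq r)\leq e^{-r^2/(2\delta^2)}$ for $1$-Lipschitz $F$ \cite{bale}.
\item[(F3)] If $\xi$ is standard normal and $F$ takes values in a Hilbert
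space, then
$\|F(\xi)-\E F\|_p\leq C\sqrt p\,\|\,|DF(\xi)|_{\rm HS}\|_p$ for $p\geq2$
\cite{pisier}.
\item[(F4)] Let $I\preceq\nabla^2W\preceq\Lambda I$ and $\eta\leq1/\Lambda$.
Let $z_{i+1}=z_i-\eta\nabla W(z_i)+\sqrt{2\eta}\,\omega_i$ with independent
standard normal $\omega_i$, and let $\mu\propto e^{-W}$.
Then the Wasserstein distance satisfies
$W_2(z_i,\mu)\leq(1-\eta)^iW_2(z_0,\mu)+2\Lambda\sqrt{\eta d}$ \cite{dk}.
\end{itemize}

For a smooth map $u:\R^N\to\R^p$, we regard $D^ru(x)$ as a linear map from
$(\R^N)^{\otimes r}$, with the Hilbert--Schmidt norm, to $\R^p$.
We write $\|D^ru\|$ for the supremum over $x$ of its operator norm.
The next lemma is a known use of Appell polynomials and the Poincar\'e
inequality. We include the short proof.

\begin{lemma}\label{appell}
Let $K$ be a convex set with interior points, and let $m(y)$ be the mean of
$N(y,\delta^2I)$ conditioned on $K$.
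Then $0\preceq Dm\preceq I$ and $\|D^rm\|\leq r!\,\delta^{1-r}$ for $r\geq1$.
\end{lemma}
\begin{proof}
By scaling we can assume $\delta=1$.
The matrix $Dm$ is the covariance of a measure of width $1$.
For a symmetric tensor $T$ of order $r$, we put
$p_T(x)=\langle T,D^r_\theta(e^{\theta\cdot x}/\E e^{\theta\cdot x})
|_{\theta=0}\rangle$.
Then $\E p_T=0$ and $\partial_ip_T=r\,p_{T_i}$, where $T_i$ is the contraction
of $T$ with the $i$-th basis vector.
By (F1) and induction, $\|p_T\|_2\leq r!\,|T|_{\rm HS}$.
For a unit vector $v$ we have $v\cdot D^rm[T]=\E[v\cdot(x-m)\,p_T(x)]$, and the
Cauchy--Schwarz inequality gives the bound.
\end{proof}

We fix an integer $\ell$ which exceeds both $\log(n\kappa/\eps)$ and a
sufficiently large absolute constant, and we put
\begin{equation}\label{param}
M=e^\ell,\quad k=\ell^3,\quad s=n/\kappa,\quad
\delta=10^{-6}\kappa^{-5}\ell^{-3},\quad \Delta=\ell\delta .
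\end{equation}
The letters $C$ and $c$ denote positive absolute constants.
A quantity is {\it moderate} if it is at most $(\kappa\ell)^C$,
{\it polynomially bounded} if it is at most $M^C$, and
{\it negligible} if it is at most $Ce^{-c\ell^2}$.
A polynomially bounded multiple of a negligible quantity is negligible.
Until the proof of Theorem \ref{main}, we suppose (G1), (G2) and
$s\geq100\ell^2$.

The following construction is standard; compare \cite{km}.

\begin{lemma}\label{moment}
In time $(N+1)^{O(k^2)}2^{k^{O(1)}}$ we can construct a rational distribution
on at most $(N+1)^{2k^2}$ points of $[-Ck,Ck]^N$ whose moments of degree at most
$2k^2$ are those of the standard normal distribution.
\end{lemma}
\begin{proof}
For $N=1$, we take the $2k^2+1$ Gauss--Hermite nodes, round them to
$k^{O(1)}$ digits, and solve the Vandermonde system for the weights.
The weights remain positive.
We then add one independent coordinate at a time.
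After each addition we reduce the support by taking a basic nonnegative
solution of the moment equations.
Cramer's rule bounds the length of the weights.
\end{proof}

In what follows, $Y$ has this distribution and $\xi$ is standard normal, in the
dimension required by the context.

\section{Facets near a Typical Point}\label{sec:near}
For $t\geq1$ we consider the dilate $P_t=x_0+t(P-x_0)$, which is defined by the
functions $f^t_j(x)=a_j\cdot(x-x_0)+tf_j(x_0)$.
It satisfies (G1) and (G2) with the same $\kappa$ and $x_0$.
Hence the results for $P$ in this section hold for every $P_t$.
A change of variables gives
\begin{equation}\label{ode}
\frac{d}{dt}\log\gamma(P_t)=\frac{d-\E_t[x\cdot(x-x_0)]}{t},
\end{equation}
where $\E_t$ is the expectation under $\gamma$ conditioned on $P_t$.
The left hand side is nonnegative, and so
\begin{equation}\label{second}
\E_t|x|^2\leq2d+|x_0|^2 .
\end{equation}

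For $J\subset[n]$, let $m_J(y)$ be the mean of $N(y,\delta^2I)$ conditioned on
$f_j\geq0\ (j\in J)$, and put $m=m_{[n]}$.
Facets which are far from the mean can be inserted or deleted.

\begin{lemma}\label{far}
Suppose that $f_j(m_J(y))\geq\Delta/4$ for all $j\notin J$, or that
$f_j(m(y))\geq\Delta/4$ for all $j\notin J$.
Then $|m(y)-m_J(y)|$ is negligible.
\end{lemma}
\begin{proof}
Let $\mu$ be the measure whose mean is $m_J(y)$. It has width $\delta$.
We put $F(r)=\mu(f_j\geq-r\text{ for all }j\notin J)$.
By (F1) we have $|m(y)-m_J(y)|\leq\delta\sqrt{1-F(0)}/F(0)$, so it is enough to
show that $1-F(0)$ is negligible.
In the first case this follows from (F2).

In the second case we apply (F2) to $\mu$ conditioned on $P$, and find that
$1-F(-\delta)/F(0)$ is negligible.
The function $F$ is log-concave by Pr\'ekopa's theorem.
Hence $F(\delta)/F(0)-1$ is negligible.
Since $|a_j|\leq1$, the first part of (F2) gives
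$F(\delta)-F(0)\geq c\min(F(0),1-F(0))$.
Therefore $1-F(0)$ is negligible.
\end{proof}

The lemma uses no assumption on $P$.
Since $m_\emptyset(x_0)=x_0$, it shows that $m_J(x_0)-x_0$ is negligible for
every $J$. By Lemma \ref{appell}, we obtain
\begin{equation}\label{growth}
|m_J(y)-x_0|\leq|y-x_0|+1 .
\end{equation}

\begin{lemma}\label{few}
Let $N(x)$ be the number of $j$ with $f_j(x)\leq2\ell\Delta$, and let
$k_0=\lceil s/100\rceil$.
Under $\gamma$ conditioned on $P$, the event $N(x)\geq k_0$ has negligible
probability.
\end{lemma}
\begin{proof}
We put $\sigma=1/(200\kappa^3\ell)$ and $\theta=\kappa\sigma\ell$.
Let $x$ and $\zeta$ be independent and standard normal, and let
$y=x+\sigma\zeta$.
If $x\in P$ and $a_j\cdot\zeta\geq-\ell$ for all $j$, then $y\in P_{1+\theta}$
by (G2). Hence
\[
\Pr(x\in P,\ y\notin P_{1+\theta})\leq ne^{-\ell^2/2}\gamma(P).
\]
The point $x^+=x+\theta(x-x_0)$ satisfies
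$|x^+|^2\geq(1+\theta)|x|^2-\theta|x_0|^2$ by convexity, and we have
$\sigma^2\leq\theta$.
Writing the points of $P_{1+\theta}$ as $x^+$ with $x\in P$, we get
\[
\Pr(y\in P_{1+\theta})\leq e^{\theta d+\theta|x_0|^2/2}\gamma(P)
\leq e^{k_0}\gamma(P).
\]

Given $y$, the vector $x$ is normal with covariance at least $\sigma^2I/2$.
Let $|J|=k_0$.
If the event that $x\in P$ and $f_j(x)\leq2\ell\Delta$ for all $j\in J$ is not
empty, then (G1) applies to $J$.
The conditional density of $(f_j(x))_{j\in J}$ is then at most
$(\sqrt\kappa/\sigma)^{k_0}$.
By \eqref{param},
\[
\Pr(x\in P,\ N(x)\geq k_0\mid y)
\leq\binom n{k_0}\left(\frac{2\ell\Delta\sqrt\kappa}{\sigma}\right)^{k_0}
\leq\left(272\kappa\cdot\frac{4\cdot10^{-4}}{\kappa^{3/2}}\right)^{k_0}
\leq e^{-2k_0}.
\]
Consequently, the probability in question is at most
$e^{-k_0}+ne^{-\ell^2/2}$, and $k_0\geq\ell^2$.
\end{proof}

We now smooth the measure.
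Put $\rho=1/(1-\delta^2)$, and write a standard normal vector as
$x=y+\delta\zeta$ with independent $y\sim N(0,\rho^{-1}I)$ and
$\zeta\sim N(0,I)$.
Let $\pi$ be the law of $y$ given $x\in P$.
Its density is proportional to $e^{-U}$, where
\begin{equation}\label{U}
\nabla U(y)=\rho y+\frac{y-m(y)}{\delta^2},\qquad
I\preceq\nabla^2U\preceq2\delta^{-2}I .
\end{equation}
Given $x$, the vector $\rho y$ has the law $N(x,\rho\delta^2I)$. Hence
\begin{equation}\label{xy}
\E_\pi|\rho y-x_0/2|^2=\E_1[x\cdot(x-x_0)]+|x_0|^2/4+\rho\delta^2d .
\end{equation}
We count the near facets by the function
\[
S(y)=\sum_{j=1}^n\exp\left(-f_j(m(y))/\Delta\right).
\]
At most $eS(y)$ indices $j$ satisfy $f_j(m(y))\leq\Delta$.

\begin{proposition}\label{typical}
The probability $\pi(S>s/24)$ is negligible.
\end{proposition}
\begin{proof}
We condition on $x\in P$. Then $m(y)=\E[x\mid y]$, and Jensen's inequality
gives
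\[
S(y)\leq\E[N(x)+1\mid y]\leq k_0+1+n\,\Pr(N(x)\geq k_0\mid y).
\]
By Lemma \ref{few} and Markov's inequality, the last term exceeds $1$ with
negligible probability. Finally, $k_0+2\leq s/24$.
\end{proof}

\section{Derivatives of the Langevin Iterates}\label{sec:diff}
We call a smooth map $u$ on $\R^N$ {\it $b$-tame} if $\|D^ru\|\leq b^r$ for
$1\leq r\leq k+1$.
We denote by $\Pi u$ the orthogonal projection of $u$, in $L^2$ of the standard
normal distribution, onto the polynomials of degree at most $k$.
The symbol $\E u$ means $\E u(\xi)$.

\begin{lemma}\label{tame}
Let $u$ be real valued and $b$-tame with $b\leq1/k$. Then
$\|u(\xi)-\Pi u(\xi)\|_{2k}\leq2^{-k}$, and each of
\[
u(\xi)-\E u,\qquad \Pi u(\xi)-\E u,\qquad \Pi u(Y)-\E u
\]
has $L^{2k}$ norm at most $C\sqrt k\,b$.
\end{lemma}
\begin{proof}
We have $\E D^r(u-\Pi u)=0$ for $r\leq k$, and $D^{k+1}\Pi u=0$.
Applying (F3) $k+1$ times gives
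$\|u-\Pi u\|_{2k}\leq(C\sqrt k\,b)^{k+1}$.
One application bounds $u-\E u$, and the bound for $\Pi u(\xi)-\E u$ follows.
The $2k$-th power of $\Pi u-\E u$ has degree at most $2k^2$, so it has the same
expectation at $Y$.
\end{proof}

By Markov's inequality, each of these three variables exceeds $eC\sqrt k\,b$ in
absolute value with probability at most $e^{-2k}$.

In the chain rule, we write $\sum_{\mathcal P}$ for the sum over the partitions
$\mathcal P$ of $\{1,\dots,r\}$ into at least two blocks.

\begin{lemma}\label{tree}
Let $B\geq1$, and suppose that nonnegative numbers $v_r$ satisfy
\[
v_r\leq Bb^r+\sum_{\mathcal P}B^{|\mathcal P|}\prod_{I\in\mathcal P}v_{|I|}
\qquad(1\leq r\leq k+1).
\]
Then $v_r\leq((2k+2)^3B^3b)^r$.
\end{lemma}
\begin{proof}
Iterating the inequality bounds $v_r$ by a sum over rooted trees.
Their leaves carry the blocks of a partition of $\{1,\dots,r\}$, and every other
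vertex has at least two children.
Such a tree has at most $r$ leaves and $2r$ vertices, so its term is at most
$B^{3r}b^r$.
A tree is determined by the parent of each vertex and the leaf of each index.
Hence there are at most $(2r)^{3r}$ trees.
\end{proof}

We put $V=-\log\Phi$. It satisfies $0<V''\leq1$ and
\begin{equation}\label{V}
|V^{(p+1)}|\leq p!\quad(p\geq1),\qquad
|V^{(p+1)}|\leq B_V^{\,p}\left(V''+1/n\right)\quad(2\leq p\leq k+1)
\end{equation}
with a moderate $B_V$. We leave the proof to the appendix.

Let $A$ be the matrix with rows $a_j\ (j\in J)$, let $I\preceq Q\preceq2I$,
let $\beta=\sqrt{2\kappa}$, and let $c_j$ be real numbers.
We consider the potential
\begin{equation}\label{W}
W(z)=\frac12(z-u)\cdot Q(z-u)+\sum_{j\in J}V(\beta a_j\cdot z+c_j)
\end{equation}
with a parameter $u\in\R^d$.
With $\eta=e^{-\ell^2}$ and $T'=\lceil\ell^2/\eta\rceil$, we define
\begin{equation}\label{inner}
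z_0=0,\qquad z_{i+1}=z_i-\eta\nabla W(z_i)+\sqrt{2\eta}\,\omega_i ,
\end{equation}
and we denote $z_{T'}$ by $Z(u,\omega)$.
Note that $I\preceq\nabla^2W\preceq(2+2\kappa n)I\preceq I/(4\eta)$.

\begin{proposition}\label{ridge}
There is a moderate $B_0$ with the following property.
Let $u$ and $\omega=(\omega_i)_{i<T'}$ be $b$-tame maps on $\R^N$ with
$b\leq1/B_0$, and let $z=Z(u,\omega)$.
Then, both for $w=\xi$ and for $w=Y$,
\[
\left\|Z(\Pi u(w),\Pi\omega(w))-\Pi z(w)\right\|_2
\]
is negligible. The bound is uniform in $N$, $u$, $\omega$ and the $c_j$.
\end{proposition}
\begin{proof}
First, we show that all $z_i$ are $Bb$-tame for a moderate $B$.
We fix a point of $\R^N$ and put
\[
X_i^r=D^rz_i,\qquad H_i=\nabla^2W(z_i),\qquad
D_i=\mathrm{diag}\left(V''(\beta a_j\cdot z_i+c_j)+1/n\right).
\]
Since $A^\top A\preceq nI$, we have
\begin{equation}\label{DH}
\beta^2A^\top D_iA\preceq(1+\beta^2)H_i .
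\end{equation}
Differentiating \eqref{inner} $r$ times gives
\[
X^r_{i+1}=(I-\eta H_i)X^r_i+\eta QD^ru+\sqrt{2\eta}\,D^r\omega_i
-\eta\beta A^\top R_i ,
\]
where the $j$-th row of $R_i$ is
\[
\sum_{\mathcal P}V^{(|\mathcal P|+1)}(\beta a_j\cdot z_i+c_j)\,
\beta^{|\mathcal P|}\bigotimes_{I\in\mathcal P}a_j^\top X_i^{|I|} .
\]
We apply this equation to a unit tensor, and write the result as
$x_{i+1}=x_i-\eta H_ix_i+\sqrt\eta\,H_i^{1/2}g_i$.
Expanding the square and using $\eta\|H_i\|\leq1/4$, we obtain
\begin{equation}\label{energy}
|x_{i+1}|^2\leq|x_i|^2-\eta\,x_i\cdot H_ix_i+3|g_i|^2 .
\end{equation}
For matrices $F_i$, let $[F_i]$ denote the operator norm of the matrix obtained
by stacking $\sqrt\eta\,F_i$ for $i<T'$.
By \eqref{DH} and $H_i\succeq I$,
\[
\Bigl(\sum_i|g_i|^2\Bigr)^{1/2}\leq C\ell b^r+\sqrt{1+\beta^2}\,[D_i^{-1/2}R_i].
\]
Let $v_r$ be the larger of $\max_i\|X_i^r\|$ and $[D_i^{1/2}AX_i^r]$.
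Summing \eqref{energy} and using \eqref{DH} again, we see that $v_r$ is at most
a constant times the last bound.

Suppose that a matrix with rows $p_\nu$ has norm at most $a$, and that
$|q_\nu|\leq a'$.
Then the matrix with rows $p_\nu\otimes q_\nu$ has norm at most $aa'$, because
\[
\sum_\nu(p_\nu^\top Tq_\nu)^2\leq a'^2\sum_\nu|T^\top p_\nu|^2
\leq a^2a'^2|T|_{\rm HS}^2 .
\]
We use this for each term of $D_i^{-1/2}R_i$.
For the $p_\nu$ we take the rows of $\sqrt\eta\,D_i^{1/2}AX_i^{|I|}$ for one
block $I$.
By \eqref{V}, the remaining scalar factor is at most
$(\beta B_V)^{|\mathcal P|}$.
Hence
\[
[D_i^{-1/2}R_i]\leq\sum_{\mathcal P}(\beta B_V)^{|\mathcal P|}
\prod_{I\in\mathcal P}v_{|I|} ,
\]
and Lemma \ref{tree} shows the tameness.

Next, let $r_i(w)$ be the residual of \eqref{inner} when $z_i$, $z_{i+1}$, $u$
and $\omega_i$ are replaced by their projections, evaluated at $w$.
By Lemma \ref{tame} and the Lipschitz property of the step, we have
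$\|r_i(\xi)\|_2\leq M^C2^{-k}$.
In $r_i$, we replace each function $t\mapsto V'(\beta t+c_j)$ by its Taylor
polynomial of degree $k-1$ at $t=a_j\cdot\E z_i$.
This gives a polynomial $\tilde r_i$ in $w$ of degree at most $k^2$.
By \eqref{V}, the $j$-th remainder is at most
$|\beta a_j\cdot(\Pi z_i(w)-\E z_i)|^k$.
If $B_0$ is large enough, Lemma \ref{tame} bounds its $L^2$ norm by $2^{-k}$ for
both choices of $w$.
Since $\|\tilde r_i(Y)\|_2=\|\tilde r_i(\xi)\|_2$, we get
$\|r_i(Y)\|_2\leq M^C2^{-k}$.

The step \eqref{inner} is $1$-Lipschitz in $z_i$.
Therefore the norm in the proposition is at most $T'M^C2^{-k}$, which is
negligible because $k=\ell^3$.
\end{proof}

\section{Well-Conditioned Sets of Facets}\label{sec:local}
In this section we express $m_J$ by a potential of the form \eqref{W}.
Suppose $\alpha_J\succeq\kappa^{-1}I$, and put
\[
\Gamma=\frac1{2\kappa}A^\top\alpha_J^{-2}A,\qquad Q=(I-\Gamma)^{-1},\qquad
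c_j=\beta b_j/\delta .
\]
Then $0\preceq\Gamma\preceq I/2$ and $A\Gamma A^\top=\beta^{-2}I$.
We write a standard normal $\zeta$ as $\zeta_1+\zeta_2$ with independent
$\zeta_1\sim N(0,I-\Gamma)$ and $\zeta_2\sim N(0,\Gamma)$.
The variables $a_j\cdot\zeta_2\ (j\in J)$ are independent.
Integrating them, we get, with $z=y/\delta+\zeta_1$,
\[
\Pr\left(f_j(y+\delta\zeta)\geq0,\ j\in J\right)
=\E\prod_{j\in J}\Phi(\beta a_j\cdot z+c_j).
\]
We take the logarithmic gradient of both sides with respect to $y$, and obtain
\begin{equation}\label{mJ}
m_J(y)=y+Q\left(\delta\,\bar z(y)-y\right).
\end{equation}
Here, $\bar z(y)$ is the mean of the density proportional to $e^{-W}$ with
$u=y/\delta$.

\begin{proposition}\label{local}
Suppose that $\alpha_J\succeq\kappa^{-1}I$ and that $|b_j|$ is polynomially
bounded for $j\in J$.
\begin{itemize}
\item[(i)] If $|y|$ is polynomially bounded, then $m_J(y)$ can be computed
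deterministically with negligible error in $\exp((\kappa\ell)^C)$ operations.
\item[(ii)] Let $u:\R^N\to\R^d$ be $b$-tame with $b\leq\delta/B_0$, and let
$|\E u|$ be polynomially bounded.
Then there is a polynomial map $R$ of degree at most $k$ such that
$\|m_J(\Pi u(w))-R(w)\|_2$ is negligible both for $w=\xi$ and for $w=Y$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\omega$ be standard normal in $\R^{dT'}$.
We have $|\nabla W(0)|\leq M^C(1+|y|)$, and so (F4) gives
\begin{equation}\label{mix}
\left|\E_\omega Z(y/\delta,\omega)-\bar z(y)\right|
\leq Ce^{-c\ell^2}(1+|y|).
\end{equation}

For (ii), we apply Proposition \ref{ridge} to the map $u/\delta$ and to each
constant value of $\omega$, and we average over $\omega$.
By \eqref{mix}, $\bar z(\Pi u(w))$ is within a negligible $L^2$ distance of the
polynomial $\E_\omega\Pi[Z(u/\delta,\omega)](w)$.
The claim follows from \eqref{mJ}.

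For (i), let $L\geq B_0^2$ be a moderate integer and $\lambda=L^{-1/2}$.
For any fixed $\omega^0$, we apply Proposition \ref{ridge} to the constant
$y/\delta$ and the affine map $w\mapsto\omega^0+\lambda w$.
Since $\Pi z$ has the same expectation at $Y$ and at $\xi$, the difference
\[
\E Z(y/\delta,\omega^0+\lambda Y)-\E Z(y/\delta,\omega^0+\lambda\xi)
\]
is negligible, uniformly in $\omega^0$.
We write $\omega=\lambda(\xi^1+\dots+\xi^L)$ and replace the summands one at a
time by independent copies of $Y$.
This changes $\E_\omega Z$ by a negligible amount.
The resulting expectation is a sum of at most $(dT'+1)^{2k^2L}$ terms.
\end{proof}

\section{The Deterministic Method}\label{sec:method}
In this section we follow the path $P_t$ by a Langevin chain, and we replace
its noise by a distribution with a small support.

\subsection{The Chain with Gaussian Noise}
Let $t_*$, $1/\nu$ and $1/h$ be polynomially bounded integers with
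$h\leq\delta^2/2$, and put
\[
t_i=2t_*-ih\nu\qquad(0\leq i\leq T),\qquad t_T=1 .
\]
We denote by $f_{ij}$, $m_i$, $U_i$, $\pi_i$ and $S_i$ the objects of section
\ref{sec:near} for the polyhedron $P_{t_i}$.
For $\omega\in\R^{dT}$ we define
\begin{equation}\label{outer}
y_0=x_0,\qquad y_{i+1}=y_i-h\nabla U_i(y_i)+\sqrt{2h}\,\omega_i .
\end{equation}
By \eqref{U}, each step is $(1-h)$-Lipschitz in $y_i$.
We detect the paths on which many facets are near by
\[
\chi(\omega)=\Bigl(1+\sum_{i=0}^T\bigl(6S_i(y_i)/s\bigr)^q\Bigr)^{-1},
\qquad q=\ell^2 .
\]
Note that $\chi<2^{-q}$ if $S_i(y_i)>s/3$ for some $i$.

We need the dependence of $m$ on $t$.
Let $m^t$ be the map $m$ for $P_t$, and let $x$ follow the measure whose mean is
$m^t(y)$. The substitution $x=x_0+t(x'-x_0)$ gives
\[
t\,\partial_tm^t(y)=m^t(y)-x_0
-\delta^{-2}\,\mathrm{Cov}\bigl(x,\ (x-y)\cdot(x-x_0)\bigr).
\]
By (F1) and \eqref{growth}, we have
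\begin{equation}\label{dt}
|\partial_tm^t(y)|\leq C\bigl(|y-x_0|+\sqrt d\,\bigr).
\end{equation}

\begin{lemma}\label{track}
There is a polynomially bounded $t_*$ such that $1-\gamma(P_{t_*})$ is
negligible and the following holds.
For every constant $C_0$, if $\nu$ and $h$ are at most a sufficiently small
power of $M^{-1}$ and $\omega=\xi$, then $\E(1-\chi)$ is negligible and
$W_2(y_i,\pi_i)\leq M^{-C_0}$ whenever $t_i\leq t_*$.
\end{lemma}
\begin{proof}
We fix $i$ and put $p=\ell^2$.
Let $X_\tau$ be the stationary solution of
$dX=-\nabla U_i(X)\,d\tau+\sqrt2\,d\mathcal B$, where $\mathcal B$ is a Brownian
motion with increments $\sqrt h\,\omega_j$ on the intervals $[jh,(j+1)h]$.
The measure $\pi_i$ has width $1$.
By \eqref{second} and (F2), we have $\|X_\tau\|_p\leq M^C$, and hence
$\|X_\tau-X_{jh}\|_p\leq M^C\sqrt h$ on the $j$-th interval.
Put $e_j=\|y_j-X_{jh}\|_p$.
The contraction property, \eqref{U} and \eqref{dt} give
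\[
e_{j+1}\leq(1-h)e_j+hM^C\bigl(|t_j-t_i|+\sqrt h\,\bigr).
\]
Summing over $j<i$, we obtain
\[
e_i\leq M^{C_1}\bigl(e^{-ih}+\nu+\sqrt h\,\bigr),\qquad
\|y_i-x_0\|_p\leq M^{C_1},
\]
where $C_1\geq2$ does not depend on $t_*$, $\nu$ and $h$.
We take $t_*=\lceil M^{C_1+2}\rceil$.
By (G2), $1-\gamma(P_{t_*})$ is negligible.

Suppose $t_i\geq t_*$.
Except with probability $e^{-p}$, we have $|y_i-x_0|\leq eM^{C_1}$.
Then \eqref{growth} gives $f_{ij}(m_i(y_i))\geq1$ for all $j$, and so
$S_i(y_i)\leq1$.

Suppose $t_i\leq t_*$.
Then $ih\geq\ell^2$, and we can make $e_i\leq\min(M^{-C_0},\delta/e)$.
Except with probability $e^{-p}$, we have $|y_i-X_{ih}|\leq\delta$ and
$S_i(y_i)\leq2S_i(X_{ih})$.
By Proposition \ref{typical}, $S_i(y_i)\leq s/12$ except with negligible
probability.

Since $T$ is polynomially bounded, these bounds hold for all $i$ at once except
with negligible probability. When they hold, $1-\chi\leq(T+1)2^{-q}$.
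\end{proof}

\subsection{The Replacement of the Noise}
We fix an index $i_*$ and a number $0<\eps'\leq1/(2d)$, and put
\[
g(\omega)=\left(1+\eps'|\rho y_{i_*}-x_0/2|^2\right)^{-1}.
\]

\begin{proposition}\label{replace}
There is a moderate integer $L$, independent of $t_*$, $\nu$, $h$ and $\eps'$,
with the following property.
Let $\Omega=L^{-1/2}(Y^1+\dots+Y^L)$ with independent copies of $Y$ in
$\R^{dT}$. Then, for $F=\chi g$ and for $F=\chi(1-g)$, we have
\[
\E F(\Omega)\geq\E F(\xi)-Ce^{-c\ell^2}.
\]
\end{proposition}
\begin{proof}
We put $\lambda=L^{-1/2}$ and replace the Gaussian summands one at a time.
The sum of the other $L-1$ summands has polynomially bounded coordinates except
with negligible probability, and $0\leq F\leq1$.
Hence it is enough to prove
\begin{equation}\label{onestep}
\E F(\omega^0+\lambda Y)\geq\E F(\omega^0+\lambda\xi)-Ce^{-c\ell^2}
\end{equation}
for a fixed $\omega^0$ with polynomially bounded coordinates.
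We regard $y_i$ and $x_i=m_i(y_i)$ as functions of $w$, where
$\omega=\omega^0+\lambda w$.
(In this proof $x_i$ always has this meaning.)
Their expectations are polynomially bounded.

\medskip\noindent{\it Tameness.}
Let $v_r=\max_i\|D^ry_i\|$.
The contraction property gives
$v_1^2\leq\sum_{j\geq0}2h\lambda^2(1-h)^{2j}\leq2\lambda^2$.
For $r\geq2$, the chain rule, the contraction property and Lemma \ref{appell}
give
\[
v_r\leq\delta^{-2}\sum_{\mathcal P}|\mathcal P|!\,\delta^{1-|\mathcal P|}
\prod_{I\in\mathcal P}v_{|I|}.
\]
By Lemma \ref{tree} and another use of the chain rule, all $y_i$ and $x_i$ are
$b$-tame with $b=B\lambda$, where $B$ is moderate and independent of $L$, $h$
and $T$.
We choose $L$ so large that $b\leq\delta/(B_0k^2)$.
By Lemma \ref{tame}, the event
\[
\mathcal E=\left\{|a_j\cdot(x_i(\xi)-\E x_i)|\leq\delta\text{ for all }i,j\right\}
\]
fails with negligible probability.
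The same is true with $\Pi x_i(Y)$ in place of $x_i(\xi)$.

If $\chi<2^{-q}$ throughout $\mathcal E$, then $\E F(\omega^0+\lambda\xi)$ is
negligible and \eqref{onestep} is trivial.
We can therefore assume that $S_i(y_i)\leq s/3$ for all $i$ at some point of
$\mathcal E$.
We put
\[
J_i=\{j\mid f_{ij}(\E x_i)\leq\Delta/2\}.
\]
At that point, $x_i\in P_{t_i}$ and $f_{ij}(x_i)\leq\Delta$ for all $j\in J_i$.
Hence $|J_i|\leq es/3\leq s$, and (G1) gives
$\alpha_{J_i}\succeq\kappa^{-1}I$.
The constant terms of the $f_{ij}$ with $j\in J_i$ are polynomially bounded,
since $0\leq f_{ij}(\E x_i)\leq\Delta/2$.

\medskip\noindent{\it The drift.}
We write $\approx$ for equality up to a negligible error in $L^2$, and
$\tilde m_i$ for the map $m_{J_i}$ of $P_{t_i}$.
We claim that
\begin{equation}\label{drift}
m_i(\Pi y_i(Y))\approx\Pi x_i(Y).
\end{equation}
On $\mathcal E$, we have $f_{ij}(x_i)\geq\Delta/4$ for $j\notin J_i$, so Lemma
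\ref{far} applies. Outside $\mathcal E$ we use \eqref{growth}. This gives
\[
x_i(\xi)\approx\tilde m_i(y_i(\xi))\approx\tilde m_i(\Pi y_i(\xi))
\approx R(\xi),
\]
where $R$ is the polynomial map of Proposition \ref{local}(ii).
Projecting, we get $\Pi x_i(\xi)\approx R(\xi)$.
Both sides have degree at most $k$, and so
\[
\Pi x_i(Y)\approx R(Y)\approx\tilde m_i(\Pi y_i(Y)).
\]
It follows that $f_{ij}(\tilde m_i(\Pi y_i(Y)))\geq\Delta/2-2\delta\geq\Delta/4$
for all $j\notin J_i$, except with negligible probability.
Now the other case of Lemma \ref{far}, together with \eqref{growth}, gives
$\tilde m_i(\Pi y_i(Y))\approx m_i(\Pi y_i(Y))$.
This proves \eqref{drift}.

Equation \eqref{outer} is affine in $y_i$, $x_i$ and $w$, so it also holds for
their projections.
By \eqref{drift}, the sequence $\Pi y_i(Y)$ satisfies \eqref{outer} up to
negligible residuals.
Since the steps are contractions and $T$ is polynomially bounded, we obtain
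\begin{equation}\label{close}
y_i(Y)\approx\Pi y_i(Y),\qquad x_i(Y)\approx\Pi x_i(Y)\qquad(0\leq i\leq T).
\end{equation}

\medskip\noindent{\it The test function.}
Let $\theta$ be the vector whose coordinates are the numbers
$f_{ij}(x_i)/\Delta$ and the coordinates of $y_{i_*}$.
Then $F=G(\theta)$ for an explicit function $G$.
Suppose that all coordinates of $\theta$ have imaginary part at most $1/q$ in
absolute value.
Then each $S_i^q$ has argument in $[-1,1]$, so $|\chi|\leq1$.
The denominator of $g$ has real part at least $1/2$.
Thus $G$ is holomorphic and bounded by $3$ in this tube.
By Cauchy's estimate, $G$ is $3q$-Lipschitz for the maximum norm on real
vectors, and its Taylor polynomial $\tilde G$ of degree $k-1$ at $\E\theta$
satisfies
\[
|G(\theta)-\tilde G(\theta)|\leq3\left(q|\theta-\E\theta|_\infty\right)^k .
\]
The number of coordinates is polynomially bounded, and each coordinate is
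$(b/\Delta)$-tame.
By Lemma \ref{tame} and \eqref{close}, the difference
$\E G(\theta(w))-\E\tilde G(\Pi\theta(w))$ is negligible both for $w=\xi$ and
for $w=Y$.
The polynomial $\tilde G\circ\Pi\theta$ has degree at most $k^2$, so its two
expectations agree. This proves \eqref{onestep}.
\end{proof}

\subsection{The Algorithm}
\begin{theorem}\label{main}
There are an absolute constant $C$ and a deterministic algorithm with the
following property.
The input is a rational polyhedron $P\subset\R^d$ with $n\geq\max(d,2)$
inequalities and $|a_j|\leq1$, a number $\kappa\geq2$ for which {\rm(G1)} and
{\rm(G2)} hold, and $0<\eps<1/2$.
The algorithm outputs $\log\gamma(P)$ with additive error at most $\eps$, in
time $\exp((\kappa\log(n/\eps))^C)$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
We find $x_0$ in polynomial time by convex quadratic programming \cite{ktk}.

First, suppose $s<100\ell^2$, so that $d\leq100\kappa\ell^2$.
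By \eqref{second}, we can intersect $P$ with a cube of polynomially bounded size
and lose at most a fraction $\eps/4$ of the probability.
The intersection contains the ball of radius $1/\kappa$ about $x_0$.
For a grid of mesh $M^{-C}$, the union of the cells with centers in it lies
between two dilates of it about $x_0$ with ratios $1\pm M^{-C'}$, where $C'$
grows with $C$.
Hence a Riemann sum with $M^{Cd}$ terms suffices.

Now suppose $s\geq100\ell^2$.
We fix $L$ and $t_*$, then $\eps'$, and finally $\nu$ and $h$.
For each $\omega$ in the support of $\Omega$, we run the chain \eqref{outer} as
follows.
At step $i$ we have an approximation $\hat x$ of $m_{i-1}(y_{i-1})$, where
$\hat x=x_0$ for $i=0$.
We put
\[
J=\{j\mid f_{ij}(\hat x)\leq\Delta/2\}.
\]
If $|J|>s$, we abandon the run.
Otherwise we use $m_J$, computed by Proposition \ref{local}(i), in place of
$m_i$.

We check that this is correct.
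The coordinates of $\omega$ are moderate, so the contraction property gives
$|y_i-x_0|\leq M^Ch^{-1/2}$, where $C$ does not depend on $h$.
By \eqref{outer} and \eqref{dt}, the point $m_i(y_i)$ moves by at most
$M^C\sqrt h$ in one step.
We choose $h$ so that this is at most $\delta$.
If the errors so far are negligible, then $\hat x$ is within $2\delta$ of
$m_i(y_i)$.
Hence $f_{ij}(m_i(y_i))\leq\Delta$ for $j\in J$, and
$f_{ij}(m_i(y_i))\geq\Delta/3$ for $j\notin J$.
When $|J|\leq s$, condition (G1), Proposition \ref{local}(i) and Lemma \ref{far}
apply, and the step is computed with a uniformly negligible error.
These errors at most add up, because the steps are contractions.
A run is abandoned only if $S_i(y_i)>s/e$ for some $i$, and then $\chi<2^{-q}$.

For each $i_*$ with $t_{i_*}\leq t_*$, let $\bar g$ and $\bar g'$ be the
expectations of $g(\Omega)$ and $1-g(\Omega)$ in which the abandoned runs count
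as zero.
By Proposition \ref{replace} and Lemma \ref{track}, we have
\[
\bar g\geq\E g(\xi)-Ce^{-c\ell^2},\qquad
\bar g'\geq1-\E g(\xi)-Ce^{-c\ell^2}.
\]
Since $\bar g+\bar g'\leq1$, the difference $\bar g-\E g(\xi)$ is negligible.
The fourth moments of $\pi_{i_*}$ are polynomially bounded, and $g$ is a
$2$-Lipschitz function of $y_{i_*}$.
By Lemma \ref{track},
\[
\left|\frac{1-\bar g}{\eps'}-\E_{\pi_{i_*}}|\rho y-x_0/2|^2\right|
\leq\eps'M^C+\frac{3M^{-C_0}}{\eps'} .
\]
Choosing $\eps'$ and then $C_0$, we make this at most $M^{-2}$.
By \eqref{xy}, we obtain the right hand side of \eqref{ode} at $t=t_{i_*}$ with
error at most $M^{-2}/t$.
Its derivative in $t$ involves moments of order at most four, and is
polynomially bounded.
Hence, for small $h\nu$, a Riemann sum gives its integral over $[1,t_*]$ with
error at most $\eps/2$.
Since $\log\gamma(P_{t_*})$ is negligible, this gives $\log\gamma(P)$.

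There are at most $(dT+1)^{2k^2L}$ runs.
Each has $T$ steps, and each step takes $\exp((\kappa\ell)^C)$ operations.
Both chains are contractions, so it is enough to evaluate $V'$ and the other
real quantities in each step to $\ell^{O(1)}$ digits.
This proves the time bound.
\end{proof}

Real data can be treated in the same way if their digits are available on
request. In that case we find $x_0$ from rounded data, and replace $\kappa$ by
$2\kappa$.

\section{Special Polyhedra}\label{sec:ex}
In this section $K\geq2$ is a parameter.
The time bounds are quasi-polynomial when $K$ is polylogarithmic in the
dimension.

\subsection{The Simplex Case}
Let $P$ be a simplex with unit normals, so that $n=d+1$ and $\alpha_{[n]}$ has a
one-dimensional kernel.
Suppose that the other eigenvalues are at least $1/K$, and that the unit vector
$e$ in the kernel satisfies $e_j^2\leq K/n$ for all $j$.
A unit vector $v$ with at most $n/(2K)$ nonzero entries has
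$(v\cdot e)^2\leq1/2$, and so $v\cdot\alpha_{[n]}v\geq1/(2K)$.
Hence (G1) holds with $\kappa=2K$, and Theorem \ref{main} applies whenever (G2)
holds.

\begin{example}
The test simplex of \cite{koyama2} defined by $x_i\geq-\sqrt d/2$ and
$x_1+\dots+x_d\leq\sqrt d/2$ has the normals $e_1,\dots,e_d$ and
$-(1,\dots,1)/\sqrt d$.
The least eigenvalue of $\alpha_J$ is at least $1-\sqrt{(|J|-1)/d}$.
Hence (G1) and (G2) hold with $\kappa=4$ and $x_0=0$ in every dimension.
The second test simplex there lies at distance $d/2$ from the origin, and does
not satisfy (G2) with a small $\kappa$.
\end{example}

\subsection{The Simplicial Cone and Rectangle Cases}
Let $n=d$, $\alpha_{[n]}\succeq I/K$ and $|b_j|\leq K$.
The point defined by $f_j(x_0)=1$ for all $j$ satisfies
$|x_0|^2\leq K(1+K)^2n$.
Thus Theorem \ref{main} applies to these orthant probabilities with
$\kappa=K(1+K)^2$.
For rectangles which contain the mean, the covariance can be singular.

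\begin{corollary}
Let $X\sim N(0,\Sigma)$ in $\R^d$, where $\Sigma$ is a correlation matrix whose
principal submatrices of order at most $d/K$ have least eigenvalue at least
$1/K$.
Let $l_j\leq-1/K$ and $u_j\geq1/K$.
Then $\Pr(l_j\leq X_j\leq u_j,\ 1\leq j\leq d)$ can be computed
deterministically to relative error $\eps$ in time
$\exp((K\log(2d/\eps))^C)$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
We write $X=\Sigma^{1/2}\xi$ and take $n=2d$, $\kappa=2K$ and $x_0=0$.
The two functions $f_j$ of one coordinate have sum at least $2/K$, so they are
never both less than $1/\kappa$.
Hence the matrices $\alpha_J$ in (G1) are principal submatrices of $\Sigma$ up
to signs.
\end{proof}

\subsection{The Perturbed Case}
\begin{corollary}\label{smoothed}
Let $d\leq n\leq Kd$ and $0<\sigma\leq1$.
Let $\bar a_1,\dots,\bar a_n$ be arbitrary vectors of length at most $1$, and
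put $a_j=\bar a_j+\sigma\zeta_j/\sqrt d$ with independent standard normal
$\zeta_j$.
With probability at least $1-2ne^{-d/64}$, the following holds.
For every $b$ such that some $x_0$ satisfies $|x_0|^2\leq Kd$ and
$a_j\cdot x_0+b_j\geq1/K$ for all $j$, the algorithm computes $\gamma(P)$ to
relative error $\eps$ in time $\exp((K\sigma^{-1}\log(2d/\eps))^C)$ times a
polynomial in the input length.
\end{corollary}
\begin{proof}
We have $|a_j|\leq3$ for all $j$, except with probability $ne^{-d/2}$.
Let $|J|=r\leq d/16$.
We project the vectors $a_j\ (j\in J)$ onto a subspace of dimension $d-r$
orthogonal to the $\bar a_j\ (j\in J)$.
This can only decrease the Gram matrix, and it gives $\sigma/\sqrt d$ times a
standard Gaussian $(d-r)\times r$ matrix.
The least singular value of that Gaussian matrix is at least
$\sqrt{d-r}-\sqrt r-\sqrt d/4\geq\sqrt d/3$, except with probability
$e^{-d/32}$ \cite{ds}.
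For $r=\lfloor cd/\log(2K)\rfloor$ with a small $c$, we have
$\binom nr\leq e^{d/64}$.
Hence $\alpha_J\succeq\sigma^2I/9$ for all $|J|\leq r$, except with probability
$e^{-d/64}$.
After dividing the inequalities by $3$, conditions (G1) and (G2) hold with
$\kappa=C\max(\sigma^{-2},K\log(2K))$.
\end{proof}

\begin{example}
Let $\bar a_j=0$, $\sigma=1$, $b=0$, and let $n/d$ tend to a number in $[1,2)$
with $n\geq d$.
Then $\gamma(P)$ is the solid angle of a random cone, which is Gardner's volume
for the spherical perceptron.
With probability tending to $1$, there is a point of length $\sqrt d$ at which
all $f_j$ exceed a positive constant \cite{sht,stojnic}.
By Corollary \ref{smoothed}, this exponentially small angle is then computed to
any fixed inverse polynomial relative error in quasi-polynomial time.
\end{example}

\appendix
\section{Proof of \eqref{V}}
Let $\mu(t)$ be the mean of $N(t,1)$ conditioned on $[0,\infty)$, and let
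$\phi=\Phi'$.
We have $V'(t)=t-\mu(t)$.
Lemma \ref{appell} gives $0\leq V''\leq1$ and the first inequality in
\eqref{V}.
We also have $V''=(\phi/\Phi)(t+\phi/\Phi)>0$, and $V''(t)\to1$ as
$t\to-\infty$.

\medskip\noindent
In the case where $t\leq1$:\/
The function $V''$ is bounded below by a positive constant.
Hence the second inequality follows from the first one and $p!\leq(k+1)^p$.

\medskip\noindent
In the case where $t\geq1$:\/
We have $V''(t)\geq\phi(t)$.
For complex $z$ with $|z-t|\leq1/(2t)$, we have
$|\phi(z)|\leq e^{5/8}\phi(t)$, and so
\[
|1-\Phi(z)|\leq1-\Phi(t)+e^{5/8}\phi(t)/2\leq2\phi(t)\leq1/2 .
\]
Thus $|V(z)|\leq4\phi(t)$, and Cauchy's estimate gives
\[
|V^{(r)}(t)|\leq4\,r!\,(2t)^r\phi(t).
\]
If $t\leq2\sqrt\ell$, this is at most $4\,r!\,(4\sqrt\ell)^rV''(t)$.
If $t\geq2\sqrt\ell$, we use
\[
t^r\phi(t)\leq\left(t^re^{-t^2/4}\right)e^{-\ell}\leq(2r)^{r/2}/n .
\]
For $r=p+1\leq k+2$, both bounds give the second inequality in \eqref{V} with
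$B_V=\ell^{O(1)}$.

\end{document}
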